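\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{An approximate S-lemma for polynomials: sharp bounds for completely positive and completely positive semidefinite tensor relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial optimization problem (POP) can be relaxed to a conic program over completely positive semidefinite (CPSD) tensors or, when its variables are nonnegative, over completely positive (CP) tensors. For a quadratic objective and $m$ concentric ellipsoids, Nemirovski, Roos and Terlaky proved that the first relaxation loses a factor of order $\log m$ in the worst case, whatever the number of variables. We determine this factor in every degree. For an arbitrary objective of degree $d$ and $m$ constraints given by convex forms of degree $d$, the worst-case gap, relative to the range of the objective, has order exactly $m^{1-2/d}\log m$ for the CPSD relaxation and $m^{1-1/d}$ for the CP relaxation. This gives an approximate S-lemma for polynomials with a factor of optimal order. The proof replaces Gaussian rounding by a compound Poisson vector whose cumulant tensor comes from the relaxation. We also find the exact order of the gap when products of the constraints are added, which covers non-homogeneous convex constraints. Finally, we show that the gap for convex quartic objectives remains a power of $m$ even with nonnegative polynomial multipliers of any fixed degree.
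\end{abstract}

\section{Introduction}\label{sec.intro}
A polynomial optimization problem (POP) asks for the best value of a polynomial on a set described by polynomial inequalities. Such problems are usually non-convex, and their values are bounded through convex relaxations. For quadratic problems the basic relaxation is the Lagrangian one, which is a semidefinite program, and its quality is well understood. The S-lemma gives cases in which it is exact \cite{PT}. Nemirovski, Roos and Terlaky \cite{NRT} showed that, when a quadratic form is maximized over $m$ concentric ellipsoids, the relaxation is within a factor $O(\log m)$ of the optimum, and that this order is attained. The number of variables plays no role. Results of this kind are called approximate S-lemmas, and they are a basic tool of robust optimization \cite{BNR}.

For nonnegative variables, completely positive (CP) matrices give exact reformulations of many quadratic problems \cite{Burer} and improve on the Lagrangian bound \cite{Bomze}. CP tensors carry the reformulations over to higher degree \cite{PVZ,CYZ}. Kuang and Zuluaga \cite{KZ} studied relaxations of general POPs over CP tensors and over completely positive semidefinite (CPSD) tensors. They identified the conic duals with the semi-Lagrangian and Lagrangian bounds, compared these relaxations with those of a quadratic reformulation, and observed in an example that valid inequalities of higher degree can tighten them. Their theorems order the various bounds, but do not say how far any of them can be from the optimum.

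The quantitative results available in higher degree are of a different type. Approximation algorithms and semidefinite relaxations over spheres and ellipsoids lose a power of the number $n$ of variables \cite{LZ,HLZ,JWX}. For a form of degree $d$ over $m$ ellipsoids, for instance, the loss in \cite{HLZ} is $n^{(d-2)/2}$ times a power of $\log m$. Convergence rates for sum-of-squares hierarchies concern a fixed feasible set (see, e.g., \cite{TB}), and the exact tensor theorem of the alternative in \cite{HLQ} needs a sign structure. For $m$ constraints given by convex forms of degree $d\ge4$, the only general bound independent of $n$ that we know of is the trivial factor $m$, obtained by adding up the constraints.

In this paper we find the true order of the gap. Our main contributions are the following; Table~\ref{tab.gaps} collects the orders.
\begin{enumerate}[1.]
\item For any objective of degree $d$ and $m$ convex forms of degree $d$, the relative gap of the CPSD relaxation is $O(m^{1-2/d}\log m)$ and that of the CP relaxation is $O(m^{1-1/d})$, with constants depending only on $d$ (Theorem~\ref{thm.upper}). This yields an approximate S-lemma for forms (Corollary~\ref{cor.slemma}).
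\item Both orders are attained, including the logarithm, already when the constraints are powers of linear forms (Theorem~\ref{thm.lower} and Example~\ref{ex.cp}).
\item If the constraints are raised to degree $q\ge d$, the exact orders become $m^{(d-2)/q}\log m$ and $m^{(d-1)/q}$. Taking powers also gives a bound for non-homogeneous convex constraints (Corollary~\ref{cor.products}).
\item The logarithmic gap of the quadratic case cannot be recovered at any fixed order. With arbitrary nonnegative multipliers of degree $q$, the worst-case gap for a convex quartic form over $m$ ellipsoids lies between $m^{c/(q\log q)}$ and $m^{4/q}$ for large $m$ (Theorem~\ref{thm.multipliers}).
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Order of the worst-case relative gap for an objective of degree $d$ and $m$ constraints}\label{tab.gaps}
\begin{tabular}{lcc}
\toprule
Constraints & Free variables (CPSD) & Nonnegative variables (CP)\\
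\midrule
Convex forms of degree $d=2$ & $\log m$ \ \cite{NRT} & $m^{1/2}$\\
Convex forms of degree $d$ & $m^{1-2/d}\log m$ & $m^{1-1/d}$\\
Convex forms of degree $q\ge d$ & $m^{(d-2)/q}\log m$ & $m^{(d-1)/q}$\\
Nonnegative forms of even degree $d\ge4$ & $m$ & $m$\\
\bottomrule
\end{tabular}
\end{table}

In the quadratic case one rounds by sampling a vector whose covariance is the optimal matrix. In higher degree, a vector whose moments are the optimal tensor may violate some constraint by a factor $m$ in every outcome. We treat the tensor as a \emph{cumulant} instead and sample a compound Poisson vector. The expected objective is then a polynomial in the Poisson intensity, and the value of the relaxation is its derivative at zero. This is why no assumption on the objective is needed. Sparse random sums are familiar from randomized rounding \cite{RT}, and our moment estimate is of Rosenthal type \cite{Rosenthal}. The lower bounds use Gluskin's estimate for random polytopes \cite{Gluskin} and the low-degree test of Arora and Sudan \cite{AS}. Encoding such a test as a polynomial program is an idea from \cite{FL,BR}.

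Section~\ref{sec.prelim} introduces the relaxations and the class of constraints. Section~\ref{sec.upper} proves the approximation bounds, and Section~\ref{sec.lower} shows that they are sharp. Section~\ref{sec.valid} treats valid inequalities and polynomial multipliers. Section~\ref{sec.conclusion} concludes.

\section{Preliminaries}\label{sec.prelim}
\subsection{Basic Concepts and Notations}
We follow the notation of \cite{KZ}. Let $\R_r[x]$ be the space of polynomials of degree at most $r$ in $x\in\R^n$. A \emph{form} is a homogeneous polynomial. Let $M_r(y)=y\otimes\cdots\otimes y$ with $r$ factors. For $p\in\R_r[x]$, let $T_r(p)$ be the symmetric tensor such that $p(x)=\ip{T_r(p)}{M_r(1,x)}$.

\begin{definition}
The \emph{CPSD tensor cone} $\mathcal C^*_{n+1,r}(\R^{n+1})$, for even $r$, is the convex hull of $\{M_r(y):y\in\R^{n+1}\}$. The \emph{CP tensor cone} $\mathcal C^*_{n+1,r}(\R^{n+1}_+)$ is the convex hull of $\{M_r(y):y\in\R^{n+1}_+\}$.
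\end{definition}

We treat the two cases together. For free variables we put $\K=\R^n$, $\widehat\K=\R^{n+1}$ and $s=2$, and take $r$ even. For nonnegative variables we put $\K=\R^n_+$, $\widehat\K=\R^{n+1}_+$ and $s=1$. The Euclidean norm is $\|\cdot\|$ and logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the degrees, and on the parameter $\kappa$ of Definition~\ref{def.regular}, but never on $m$ or $n$.

\begin{lemma}\label{lem.basic}
\begin{enumerate}[(a)]
\item Every coefficient of a univariate polynomial $\varphi$ of degree at most $r$ has absolute value at most $C\max_{[0,1]}|\varphi|$.
\item Let $N$ be a seminorm on $\R^n$ and let $g$ be a form of degree $l\le r$ with $|g|\le N^l$. The symmetric $l$-linear form $\hat g$ of $g$ satisfies $|\hat g(y_1,\dots,y_l)|\le C\,N(y_1)\cdots N(y_l)$.
\end{enumerate}
\end{lemma}
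\begin{proof}
Part (a) is the equivalence of norms in finite dimension. For (b), use the polarization identity $l!\,\hat g(y_1,\dots,y_l)=\E[\varepsilon_1\cdots\varepsilon_l\,g(\sum_j\varepsilon_jy_j)]$, where the $\varepsilon_j$ are independent uniform signs. It gives the bound $l^l/l!$ when all $N(y_j)\le1$, and the general case follows by scaling.
\end{proof}

\subsection{Tensor and Lagrangian Relaxations of POPs}
Let $p_0\in\R_d[x]$ and $p_1,\dots,p_m\in\R_r[x]$, where $d\le r$ and $m\ge2$. Consider the problem
\begin{equation}\label{opt.pop}
z=\sup\{p_0(x):\ p_i(x)\le1,\ i=1,\dots,m,\ x\in\K\}.
\end{equation}
Let $\underline z$ be the infimum of $p_0$ over the same set, and let $\omega=z-\underline z$ be the \emph{range} of the objective. The tensor relaxation of \eqref{opt.pop} is
\begin{equation}\label{opt.tensor}
\begin{aligned}
z_T=\sup\ &\ip{T_r(p_0)}{X}\\
\text{s.t. }&\ip{T_r(p_i)}{X}\le1,\quad i=1,\dots,m,\\
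&\ip{T_r(1)}{X}=1,\qquad X\in\mathcal C^*_{n+1,r}(\widehat\K).
\end{aligned}
\end{equation}
The Lagrangian bound, called semi-Lagrangian when $\K=\R^n_+$, is
\begin{equation}\label{opt.lagrange}
z_L=\inf_{u\in\R^m_+}\ \sup_{x\in\K}\ \Big\{p_0(x)+\sum_{i=1}^mu_i\big(1-p_i(x)\big)\Big\}.
\end{equation}
A \emph{feasible measure} is a finitely supported probability measure $\mu$ on $\K$ with $\E_\mu p_i\le1$ for $i=1,\dots,m$.

\begin{proposition}\label{pro.duality}
If $p_i(0)<1$ for $i=1,\dots,m$, then $z_T=z_L=\sup\{\E_\mu p_0:\mu\text{ feasible}\}$. If this value is finite, the infimum in \eqref{opt.lagrange} is attained.
\end{proposition}
\begin{proof}
Call the supremum $z_M$. A feasible measure gives the feasible tensor $\E_\mu M_r(1,x)$, so $z_M\le z_T$. If a polynomial $p\in\R_r[x]$ is nonnegative on $\K$, its homogenization of degree $r$ is nonnegative on $\widehat\K$, and hence $\ip{T_r(p)}{X}\ge0$ on the tensor cone. This gives $z_T\le z_L$, as in \cite[Section 3]{KZ}.

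Finally, the finitely supported probability measures form a convex set on which the data are affine, and the point mass at $0$ satisfies the constraints strictly. If $z_M<\infty$, Lagrange duality \cite[Section 8.6]{Luenberger} gives $u\ge0$ with $\E_\mu[p_0+\sum_iu_i(1-p_i)]\le z_M$ for every such measure. Taking point masses shows that $z_L\le z_M$ and that $u$ is optimal.
\end{proof}

The origin will always be feasible. For $0<\omega<\infty$ we call $(z_T-p_0(0))/\omega$ the \emph{relative gap}. It differs from $(z_T-z)/\omega$ by at most $1$. If $p_0$ is a form that is nonnegative on $\K$, it is simply $z_T/z$.

\subsection{Regular Constraints}
A \emph{gauge} on $\K$ is a convex, positively homogeneous function $N:\K\to[0,\infty)$, which we require to be even when $\K=\R^n$. We use convexity of the constraints only through the next property.

\begin{definition}\label{def.regular}
Let $q$ be a positive integer and $\kappa\ge1$. A polynomial $p$ is \emph{$(q,\kappa)$-regular} on $\K$ if $p(0)\le1/2$ and there is a gauge $N$ such that, for all $x\in\K$,
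\[
N(x)\le1\ \Longrightarrow\ |p(x)|\le1,\qquad\text{and}\qquad N(x)^q\le\kappa\,(1+p(x)).
\]
\end{definition}

For example, any form lying between $N^q/\kappa$ and $N^q$ is regular, whether or not it is convex.

\begin{proposition}\label{pro.regular}
\begin{enumerate}[(a)]
\item A form of degree $q$ that is nonnegative and convex on $\K$ is $(q,1)$-regular.
\item Let $g$ be a polynomial that is nonnegative and convex on $\R^n$, with $g(0)\le1/2$. Then $g^k$ is $(2k,\kappa)$-regular, where $\kappa$ depends only on $k$ and $\deg g$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), the $q$th root of the form is positively homogeneous and has convex sublevel sets, so it is a gauge.

For (b), let $N$ be the Minkowski functional of $\{x:g(x)\le1,\ g(-x)\le1\}$. It suffices to prove $N(x)^2\le C(1+g(x))$ when $t=N(x)\ge1$. Put $\varphi(a)=g(ax/t)$. This polynomial is convex and nonnegative on $\R$, with $\varphi(0)\le1/2$ and $\max\{\varphi(1),\varphi(-1)\}=1$. The polynomials of degree at most $\deg g$ with these properties form a compact set, and none of them is affine. Hence $|\varphi'(0)|\le C$ and $\max_{[0,1]}\varphi''\ge c$. Since $\varphi''\ge0$, the equivalence of norms gives
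\[
g(x)=\varphi(t)=\varphi(0)+t\varphi'(0)+t^2\int_0^1(1-a)\varphi''(at)\,da\ \ge\ ct^2\max_{[0,t]}\varphi''-Ct\ \ge\ ct^2-Ct .
\]
Together with $g\ge0$, this gives $t^2\le C(1+g(x))$.
\end{proof}

\section{Approximation Bounds for Tensor Relaxations}\label{sec.upper}
Throughout this section, $2\le d\le q\le r$ and $q>s$, and each of $p_1,\dots,p_m$ is $(q,\kappa)$-regular on $\K$, with gauges $N_1,\dots,N_m$. We write $p_{i,l}$ for the homogeneous component of $p_i$ of degree $l$.

\subsection{Poisson rounding}
If $N_i(x)\le1$, then $|p_i(ax)|\le1$ for $a\in[0,1]$. Lemma~\ref{lem.basic}(a) and homogeneity therefore give
\begin{equation}\label{equ.components}
|p_{i,l}(x)|\le C\,N_i(x)^l\qquad(x\in\K,\ 1\le i\le m,\ 1\le l\le r).
\end{equation}
We measure feasibility by the positively homogeneous function
\[
\Phi(x)=\max_{1\le i\le m}\ \max_{1\le l\le r}\ \big(2r\,|p_{i,l}(x)|\big)^{1/l}.
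\]

\begin{lemma}\label{lem.phi}
Every $x\in\K$ with $\Phi(x)\le1$ is feasible for \eqref{opt.pop}. If $\omega<\infty$, then $|p_{0,k}(x)|\le C\omega\,\Phi(x)^k$ for all $x\in\K$ and $1\le k\le d$.
\end{lemma}
\begin{proof}
If $\Phi(x)\le1$ and $a\in[0,1]$, then $p_i(ax)\le\frac12+r\cdot\frac1{2r}=1$ for all $i\ge1$. So $ax$ is feasible and $|p_0(ax)-p_0(0)|\le\omega$. Lemma~\ref{lem.basic}(a) gives $|p_{0,k}(x)|\le C\omega$. For general $x$, apply this to $x/b$ for every $b>\Phi(x)$.
\end{proof}

Fix a feasible measure $\mu$, with atoms $x_j$ and weights $w_j$, and fix a degree $k\in\{2,\dots,d\}$. Regularity gives $\E_\mu N_i^q\le2\kappa$ for each $i$. Put
\[
B=m^{1/q},\qquad \lambda=1+\tfrac12\log B,\qquad \tau_0=B^{s-k}\lambda^{1-s}.
\]
We shorten the atoms and compensate in the weights:
\[
\rho(x)=\max\{B,N_1(x),\dots,N_m(x)\},\qquad \theta_j=\frac{x_j}{\rho(x_j)},\qquad \nu_j=w_j\,\rho(x_j)^k .
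\]
For $\tau\ge0$, let $\xi_j$ be independent Poisson variables with means $\tau\nu_j$. The rounding vector is
\[
S_\tau=\sum_j\eta_j\theta_j,\qquad\text{where}\quad
\eta_j=\begin{cases}\xi_j-\tau\nu_j&\text{if }\K=\R^n,\\ \xi_j&\text{if }\K=\R^n_+.\end{cases}
\]
In both cases $S_\tau\in\K$. The centering, which the orthant does not allow, is the source of the difference between the two exponents in Table~\ref{tab.gaps}.

\begin{lemma}\label{lem.cumulant}
The function $F(\tau)=\E\,p_{0,k}(S_\tau)$ is a polynomial of degree at most $k$, with $F(0)=0$ and $F'(0)=\E_\mu p_{0,k}$.
\end{lemma}
\begin{proof}
All cumulants of $\xi_j$ equal $\tau\nu_j$. So the cumulant tensor of $S_\tau$ of order $l$ is $\tau\sum_j\nu_jM_l(\theta_j)$, except that it is zero for $l=1$ in the centered case. The moment tensor $\E M_k(S_\tau)$ is the sum, over the partitions of $\{1,\dots,k\}$, of the tensor products of the cumulant tensors of the blocks. A partition with $b$ blocks contributes a multiple of $\tau^b$. Since $k\ge2$, the coefficient of $\tau$ is $\sum_j\nu_jM_k(\theta_j)=\E_\mu M_k(x)$.
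\end{proof}

The next lemma says that all $m$ constraints are under control simultaneously up to time $\tau_0$.

\begin{lemma}\label{lem.moment}
$\E\,\Phi(S_\tau)^{2r}\le C$ for all $\tau\in[0,\tau_0]$.
\end{lemma}
\begin{proof}
Fix $i$. Put $a_j=N_i(\theta_j)\in[0,1]$ and $Z=\sum_j\eta_ja_j$. We first bound the moments of the scalar variable $Z$.

We have $\E_\mu\rho^q\le B^q+\sum_{i'}\E_\mu N_{i'}^q\le(1+2\kappa)B^q$. As $s\le k\le q$, H\"older's inequality and $\rho\ge B$ give
\begin{equation}\label{equ.levy}
\begin{aligned}
\sum_j\nu_ja_j^s&=\E_\mu[\rho^{k-s}N_i^s]\le(\E_\mu\rho^q)^{(k-s)/q}(\E_\mu N_i^q)^{s/q}\le CB^{k-s},\\
\sum_j\nu_ja_j^q&=\E_\mu[\rho^{k-q}N_i^q]\le CB^{k-q}.
\end{aligned}
\end{equation}
Let $\psi(y)=e^y-1$ if $s=1$, and $\psi(y)=e^y-1-y$ if $s=2$. Then $\log\E e^{\pm\lambda Z}=\tau\sum_j\nu_j\psi(\pm\lambda a_j)$. Treating $y\le1$ and $y>1$ separately, we see that
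\[
\psi(\pm y)\le2y^s+e^\lambda y^q\qquad(0\le y\le\lambda).
\]
By \eqref{equ.levy} and the choice of $\tau_0$,
\[
\log\E e^{\pm\lambda Z}\le C\tau_0\big(\lambda^sB^{k-s}+e^\lambda\lambda^qB^{k-q}\big)\le C\lambda+Ce^\lambda\lambda^qB^{s-q}\le C\lambda .
\]
The last step uses $B^{s-q}\le B^{-1}=e^{2-2\lambda}$.

Let $t$ be the least multiple of $2\cdot r!$ with $t\ge\lambda$, so that $t\le C\lambda$. Since $y^t\le t^te^y$ for $y\ge0$,
\begin{equation}\label{equ.scalar}
\E Z^t\le(t/\lambda)^t\,\E e^{\lambda|Z|}\le C^t .
\end{equation}

Next we claim that, for $1\le l\le r$,
\begin{equation}\label{equ.compare}
\E\,|p_{i,l}(S_\tau)|^{t/l}\le C^t\,\E Z^t .
\end{equation}
If $\K=\R^n_+$, this follows from \eqref{equ.components} and $N_i(S_\tau)\le Z$. Let $\K=\R^n$. The exponent $t/l$ is an even integer, and multilinearity gives
\[
|p_{i,l}(S_\tau)|^{t/l}=\sum_{j_1,\dots,j_t}\beta_{j_1\dots j_t}\,\eta_{j_1}\cdots\eta_{j_t},
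\]
where $\beta_{j_1\dots j_t}$ is a product of $t/l$ values of the multilinear form $\hat p_{i,l}$ at $\theta_{j_1},\dots,\theta_{j_t}$. By \eqref{equ.components} and Lemma~\ref{lem.basic}(b), $|\beta_{j_1\dots j_t}|\le C^ta_{j_1}\cdots a_{j_t}$. A centered Poisson variable has nonnegative cumulants and hence nonnegative moments. By independence, $\E[\eta_{j_1}\cdots\eta_{j_t}]\ge0$. We may therefore replace each $\beta_{j_1\dots j_t}$ by its upper bound in the expectation, which proves \eqref{equ.compare}.

Finally, sum \eqref{equ.compare} over $i$ and $l$ and use \eqref{equ.scalar}. Since $m=B^q\le e^{2qt}$, we get $\E\,\Phi(S_\tau)^t\le mr\,C^t\le C^t$. As $t\ge2r$, Jensen's inequality completes the proof.
\end{proof}

\subsection{Bounds for the CPSD and CP tensor relaxations}

\begin{theorem}\label{thm.upper}
Let $2\le d\le q\le r$. Let $p_0\in\R_d[x]$ be arbitrary, and let $p_1,\dots,p_m\in\R_r[x]$ be $(q,\kappa)$-regular on $\K$; for example, they may be forms of degree $q$ that are nonnegative and convex on $\K$. There is a constant $C$, depending only on $r$ and $\kappa$, such that the following hold.
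\begin{enumerate}[(a)]
\item If $\K=\R^n$ and $q>2$, the CPSD tensor relaxation satisfies
\[
z_T-p_0(0)\le C\,m^{(d-2)/q}\log m\cdot(z-\underline z).
\]
\item If $\K=\R^n_+$, the CP tensor relaxation satisfies
\[
z_T-p_0(0)\le C\,m^{(d-1)/q}\,(z-\underline z).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\omega<\infty$. By Proposition~\ref{pro.duality}, it suffices to bound $\sum_{k=1}^d\E_\mu p_{0,k}$ for each feasible measure $\mu$.

Let $\bar x$ be the mean of $\mu$. By Jensen's inequality $N_i(\bar x)\le(2\kappa)^{1/q}$, so $\Phi(\bar x)\le C$ by \eqref{equ.components}. Lemma~\ref{lem.phi} gives $|\E_\mu p_{0,1}|=|p_{0,1}(\bar x)|\le C\omega$.

Now let $2\le k\le d$. Lemmas~\ref{lem.phi} and~\ref{lem.moment} give
\[
|F(\tau)|\le C\omega\,\E\,\Phi(S_\tau)^k\le C\omega\qquad(0\le\tau\le\tau_0).
\]
Apply Lemma~\ref{lem.basic}(a) to the polynomial $a\mapsto F(a\tau_0)$. By Lemma~\ref{lem.cumulant}, its linear coefficient is $\tau_0\E_\mu p_{0,k}$. Hence
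\[
|\E_\mu p_{0,k}|\le C\omega/\tau_0\le C\,m^{(k-s)/q}(\log m)^{s-1}\,\omega .
\]
Summing over $k$ proves both parts.
\end{proof}

In dual form, the case $d=q$ is the approximate S-lemma.

\begin{corollary}\label{cor.slemma}
Let $p_0,\dots,p_m$ be forms of degree $d>s$ that are nonnegative on $\K$, with $p_1,\dots,p_m$ convex on $\K$. If $p_0\le\max_{1\le i\le m}p_i$ on $\K$, then there is $u\in\R^m_+$ such that $p_0\le\sum_iu_ip_i$ on $\K$ and
\[
\sum_{i=1}^mu_i\le\begin{cases}C\,m^{1-2/d}\log m&\text{if }\K=\R^n,\\ C\,m^{1-1/d}&\text{if }\K=\R^n_+,\end{cases}
\]
where $C$ depends only on $d$.
\end{corollary}
\begin{proof}
Here $\underline z=0$ and $z\le1$. By Theorem~\ref{thm.upper} with $q=r=d$, the value $z_T$ is at most the stated bound. Proposition~\ref{pro.duality} gives $u\ge0$ with $p_0(x)+\sum_iu_i(1-p_i(x))\le z_T$ on $\K$. Taking $x=0$ gives $\sum_iu_i\le z_T$. Replacing $x$ by $ax$ and letting $a\to\infty$ gives $p_0\le\sum_iu_ip_i$.
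\end{proof}

\begin{remark}
Given the atoms of a good feasible measure, the proof produces a good feasible point. Let $p_0$ be a form of degree $d$ that is nonnegative on $\K$, let $0<z<\infty$, and suppose that $\E_\mu p_0\ge z_T/2$. Take $k=d$. By interpolation, $F(\tau)\ge c\tau_0z_T$ for some $\tau\in\{\tau_0/d,2\tau_0/d,\dots,\tau_0\}$. The point $y=S_\tau/\Phi(S_\tau)$, read as $0$ if $\Phi(S_\tau)=0$, is feasible. The Cauchy--Schwarz inequality and Lemma~\ref{lem.moment} give $\E\,p_0(y)^2\ge c\tau_0^2z_T^2$. Since $0\le p_0(y)\le z_T$, we have $p_0(y)\ge c\tau_0z_T$ with probability at least $c\tau_0^2\ge cm^{-2}$.
\end{remark}

\section{Sharpness of the Bounds}\label{sec.lower}
\subsection{POPs with free variables}
The instance below has two families of constraints. The first is responsible for the power of $m$ and the second for the logarithm. We choose the dimension so that the two losses multiply.

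\begin{theorem}\label{thm.lower}
Let $q\ge4$ be even and $2\le d\le q$. For all sufficiently large $m$ there is a problem \eqref{opt.pop} with $\K=\R^n$, with $2m$ constraints given by $q$th powers of linear forms, and with a form $p_0$ of degree $d$, such that $0<\omega<\infty$ and
\[
z_T\ge c\,m^{(d-2)/q}\log m\cdot\omega .
\]
If $d$ is even, $p_0$ is a sum of $d$th powers of linear forms.
\end{theorem}
\begin{proof}
Put $n=\lceil m^{7/8}\rceil$ and $h=\lfloor n/\log m\rfloor$.

\emph{The first family.} An $h\times n$ matrix of independent uniform signs has operator norm at most $C\sqrt n$ with probability at least $1-2e^{-2n}$ \cite[Theorem 4.4.5]{Vershynin}. There are at most $m^h\le e^n$ subsets of $\{1,\dots,m\}$ of size $h$. By a union bound, there are unit vectors $b_1,\dots,b_m\in\{\pm n^{-1/2}\}^n$ such that
\[
\sum_{j\in J}\ip{b_j}{x}^2\le C\|x\|^2\qquad\text{for all }x\in\R^n\text{ and all }J\text{ with }|J|=h .
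\]
Given $x$, let $J$ index the $h$ largest of the numbers $|\ip{b_j}{x}|$. Then $\ip{b_j}{x}^2\le C\|x\|^2/h$ for $j\notin J$. Hence, for $2\le l\le q$,
\begin{equation}\label{equ.split}
\sum_{j=1}^m|\ip{b_j}{x}|^l\le C\|x\|^2\max_j|\ip{b_j}{x}|^{l-2}+Cm\big(\|x\|^2/h\big)^{l/2}.
\end{equation}
Since $q\ge4$ and $m\le h^2$, the case $l=q$ gives
\begin{equation}\label{equ.twoq}
\sum_{j=1}^m\ip{b_j}{x}^q\le C\|x\|^q .
\end{equation}
We may also assume that
\begin{equation}\label{equ.signs}
\sum_{j,j'}\ip{b_j}{b_{j'}}^d\ge m .
\end{equation}
For even $d$ this is clear. For odd $d$, the left side has mean $m$ when the $b_j$ are multiplied by independent signs, so some choice of signs works. The signs do not affect \eqref{equ.split} or \eqref{equ.twoq}.

\emph{The second family.} Let $a_1,\dots,a_m$ be independent standard Gaussian vectors in $\R^n$. We claim that, with probability tending to $1$,
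\begin{equation}\label{equ.gauss}
\max_i\frac1m\sum_j\ip{a_i}{b_j}^q\le C,\qquad\text{and}\qquad\max_i|\ip{a_i}{x}|\ge\tfrac15\sqrt{\log m}\,\|x\|\quad\text{for all }x .
\end{equation}
The seminorm $a\mapsto(\frac1m\sum_j\ip{a}{b_j}^q)^{1/q}$ has Gaussian mean at most $C$. By \eqref{equ.twoq}, its Lipschitz constant is at most $Cm^{-1/q}$. By Gaussian concentration \cite[Theorem 5.2.2]{Vershynin}, it exceeds its mean by $1$ with probability at most $2\exp(-cm^{2/q})$. A union bound proves the first claim.

The second claim is a case of Gluskin's estimate \cite{Gluskin}, and we recall the argument. For a fixed unit vector $x$ and large $m$, we have $\Pr[|\ip{a_i}{x}|>\frac14\sqrt{\log m}]\ge m^{-1/16}$. The probability that this event fails for every $i$ is at most $\exp(-m^{15/16})$. The unit sphere has a $(1/m)$-net with at most $(3m)^n=\exp(o(m^{15/16}))$ points. Also, $\max_i\|a_i\|\le m$ with probability tending to $1$. So, with probability tending to $1$, every unit vector $x$ satisfies $\max_i|\ip{a_i}{x}|\ge\frac14\sqrt{\log m}-1$. This proves the second claim. Fix vectors $a_i$ satisfying \eqref{equ.gauss}.

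\emph{The problem.} Take the constraints
\[
m\ip{b_j}{x}^q\le1\quad(j=1,\dots,m),\qquad\ip{a_i}{x}^q\le1\quad(i=1,\dots,m).
\]
Let $p_0(x)=\sum_j\ip{b_j}{x}^d$ if $d\ge3$, and $p_0(x)=\|x\|^2$ if $d=2$. By \eqref{equ.twoq} and \eqref{equ.gauss}, the uniform measure on $cb_1,\dots,cb_m$ is feasible for a small constant $c$. With \eqref{equ.signs}, this gives $z_T\ge c^d$.

On the other hand, every feasible point satisfies $\max_j|\ip{b_j}{x}|\le m^{-1/q}$ and, by \eqref{equ.gauss}, $\|x\|^2\le25/\log m$. This settles $d=2$. For $d\ge3$, inequality \eqref{equ.split} gives
\[
|p_0(x)|\le\frac{C\,m^{-(d-2)/q}}{\log m}+C\,m^{1-7d/16}.
\]
Since $1-7d/16<-(d-2)/4\le-(d-2)/q$ for $d\ge3$, the second term is negligible. Thus $\omega\le Cm^{-(d-2)/q}/\log m$. Finally $\omega>0$, because $p_0\ne0$ and the origin is an interior feasible point.
\end{proof}

\subsection{POPs with nonnegative variables}
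\begin{example}\label{ex.cp}
Let $2\le d\le q$, and consider
\[
\max\Big\{\sum_{j=1}^mx_j^d:\ \ mx_j^q\le1\ (j=1,\dots,m),\ \ \Big(\sum_{j=1}^mx_j\Big)^q\le1,\ \ x\in\R^m_+\Big\}.
\]
The uniform measure on the coordinate vectors $e_1,\dots,e_m$ is feasible, so $z_T\ge1$. At a feasible point, the objective is at most $\max_jx_j^{d-1}\sum_jx_j\le m^{-(d-1)/q}$. Hence $z_T/z\ge m^{(d-1)/q}$ with $m+1$ constraints, and Theorem~\ref{thm.upper}(b) is sharp. For $d=q=2$ we conclude that the completely positive matrix relaxation has worst-case gap of order exactly $\sqrt m$.
\end{example}

If $p_0\le\sum_iu_ip_i$ on $\K$, then $z_T\le\sum_iu_i$. Taking $d=q$ and dividing the objective by $z$ in Theorem~\ref{thm.lower} and Example~\ref{ex.cp} therefore shows that both factors in Corollary~\ref{cor.slemma} have optimal order.

\subsection{The role of the hypotheses}
In the next two examples, $d\ge4$ is even, $n=m$, $\K$ is either cone, and $g(x)=\sum_{j\ne l}x_j^2x_l^{d-2}$. Note that $\sum_jx_j^d\le\max_jx_j^d+g(x)$. Let $\mu$ be the uniform measure on the points $m^{1/d}e_j$, where $g$ vanishes.

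\begin{example}[Convexity cannot be dropped]
Let $p_0=\sum_jx_j^d$ and $p_i=x_i^d+Lg$ with $L>0$. Then $z\le1+1/L$, while $\mu$ is feasible and gives $z_T\ge m$. Conversely, nonnegative forms of degree $d$ with $z<\infty$ always satisfy $p_0\le z\max_ip_i\le z\sum_ip_i$. So the supremum of $z_T/z$ over nonnegative forms is exactly $m$. For a general objective of degree $d$, the argument of Lemma~\ref{lem.phi} gives $|p_{0,k}|\le C\omega(\sum_ip_i)^{k/d}$, so the relative gap is still $O(m)$.
\end{example}

\begin{example}[The range cannot be replaced by $z$]
Let $p_0=\sum_jx_j^d-g$ and $p_i=x_i^d$. The constraints are convex and $z=1$, while $\mu$ again gives $z_T\ge m$. This differs from the quadratic case, where the bound of \cite{NRT} on $z_T/z$ also holds for indefinite objectives.
\end{example}

\section{Valid Inequalities and Polynomial Multipliers}\label{sec.valid}
\subsection{Products of constraints}
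Constraints that grow more slowly than the objective give no bound at all. For instance, $z_T=\infty$ when $x^4$ is maximized subject to $x^2\le1$. In the spirit of \cite[Example 3]{KZ}, one can add valid inequalities of higher degree. The next result gives their exact effect for products of convex constraints.

\begin{corollary}\label{cor.products}
Let $g_1,\dots,g_m$ be nonnegative convex polynomials on $\R^n$ of degree at most $D$, with $g_i(0)\le1/2$. Let $k\ge2$ and $2\le d\le2k$. Consider the maximization of $p_0\in\R_d[x]$ subject to $g_i\le1$ for all $i$, and add the valid inequalities $g_{i_1}\cdots g_{i_l}\le1$ for all $l\le k$. The CPSD tensor relaxation of the resulting problem has relative gap at most $Cm^{(d-2)/(2k)}\log m$, where $C$ depends only on $D$ and $k$. This order is attained when the $g_i$ are squares of linear forms.
\end{corollary}
\begin{proof}
By H\"older's inequality, a probability measure satisfies all the constraints in expectation if and only if $\E_\mu g_i^k\le1$ for every $i$. By Proposition~\ref{pro.duality}, we may therefore keep only the $m$ constraints $g_i^k\le1$. The upper bound follows from Proposition~\ref{pro.regular}(b) and Theorem~\ref{thm.upper}(a), and the lower bound from Theorem~\ref{thm.lower}, both with $q=2k$.
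\end{proof}

\subsection{Polynomial multipliers}
A stronger relaxation lets the multipliers be polynomials. For even $q\ge4$, let $z^{(q)}$ be the infimum of the numbers $\zeta$ that admit an identity
\begin{equation}\label{equ.certificate}
\zeta-p_0=\sum_{I\subseteq\{1,\dots,m\},\ |I|\le q}\sigma_I\prod_{i\in I}(1-p_i),\qquad\sigma_I\in\R_q[x],\quad\sigma_I\ge0\text{ on }\K .
\end{equation}
Each $T_q(\sigma_I)$ ranges over the whole cone of positive semidefinite or copositive tensors. In particular, \eqref{equ.certificate} includes the sum-of-squares certificates of degree $q$. One might hope that some fixed $q$ brings the gap for quartic problems down to a power of $\log m$. We rule this out with the line-point test, in the following form.

\begin{lemma}[Arora and Sudan \cite{AS}; see also \cite{HKSS}]\label{lem.ldt}
There is an absolute constant $C_0\ge1$ with the following property. Let $v\ge2$, $\Delta\ge1$ and $0<\alpha\le1$, and let $\F$ be a finite field with $|\F|\ge(2\Delta/\alpha)^{C_0}$. Let $A:\F^v\to\F$ be a function, and for each affine line $\ell\subseteq\F^v$ let $\varphi_\ell$ be a polynomial of degree at most $\Delta$ on $\ell$. Suppose that $\varphi_\ell(y)=A(y)$ for at least an $\alpha$ fraction of the pairs $(y,\ell)$ with $y\in\ell$. Then $A$ agrees with some polynomial of total degree at most $\Delta$ on at least an $(\alpha/2)^{C_0}$ fraction of $\F^v$.
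\end{lemma}

\begin{theorem}\label{thm.multipliers}
Let $q\ge4$ be even, and let $\K$ be either cone.
\begin{enumerate}[(a)]
\item If $p_0$ is a nonnegative quartic form and $p_1,\dots,p_m$ are positive semidefinite quadratic forms, then $z^{(q)}\le m^{4/q}z$.
\item There are absolute constants $c_1,C_1>0$ such that, whenever $m\ge\exp(C_1q\log^2q)$, there is a problem of this kind with at most $m$ constraints for which $z>0$ and
\[
z^{(q)}\ge m^{c_1/(q\log q)}\,z .
\]
Its objective is convex with nonnegative coefficients, and its constraints are diagonal.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), assume $z<\infty$. By homogeneity, $p_0\le z\max_ip_i^2\le z(\sum_ip_i^{q/2})^{4/q}$ on $\K$. By Jensen's inequality and Proposition~\ref{pro.duality}, the Lagrangian bound for the constraints $p_i^{q/2}\le1$ is at most $m^{4/q}z$. Since $1-p_i^{q/2}=(1+p_i+\dots+p_i^{q/2-1})(1-p_i)$, optimal multipliers give an identity \eqref{equ.certificate}.

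We prove (b) in three steps, in which all constants are absolute.

\emph{Step 1: the problem.} Let $\Delta$ be the least positive integer with $R:=\binom{2\Delta}{\Delta}\ge8q\Delta$. Then $3\le\Delta\le C\log q$, and minimality gives $R\le4\binom{2\Delta-2}{\Delta-1}\le32q\Delta$. Choose a prime $Q$ between $\frac12m^{1/(R+1)}$ and $m^{1/(R+1)}$. By taking $C_1$ large, we may assume that $Q$ exceeds any prescribed absolute power of $q$. In particular, $Q>2\Delta$ and $Q\ge m^{c/(q\log q)}$.

Let $\F$ be the field with $Q$ elements. Let $G$ be the space of polynomials on $\F^\Delta$ of total degree at most $\Delta$, which has dimension $R$ over $\F$. Introduce a real variable $x_{\ell,\varphi}$ for each affine line $\ell\subseteq\F^\Delta$ and each polynomial $\varphi$ of degree at most $\Delta$ on $\ell$. For $y\in\F^\Delta$ and $a\in\F$, define the quadratic form
\[
\pi_{y,a}(x)=\E_{\ell\ni y}\sum_{\varphi:\,\varphi(y)=a}x_{\ell,\varphi}^2 .
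\]
Here and below, averages over points and lines are uniform. The objective is
\[
p_0=\E_y\sum_{a\in\F}\pi_{y,a}^2 .
\]
It is convex, because the square of a nonnegative convex function is convex. The constraints are $p_\ell\le1$ for each line $\ell$ and $p_g\le1$ for each $g\in G$, where
\[
p_\ell=\sum_\varphi x_{\ell,\varphi}^2,\qquad p_g=\frac{Q}{2\Delta}\,\E_y\,\pi_{y,g(y)} .
\]
Their number is at most $Q^{2\Delta}+Q^R\le Q^{R+1}\le m$. Clearly $z>0$.

\emph{Step 2: $z^{(q)}\ge1$.} For $g\in G$, let $x^g\in\K$ be the point with $x^g_{\ell,\varphi}=1$ if $g|_\ell=\varphi$, and $x^g_{\ell,\varphi}=0$ otherwise. Two distinct elements of $G$ agree on at most a $\Delta/Q$ fraction of the points. Hence
\begin{equation}\label{equ.atoms}
p_0(x^g)=1,\qquad p_\ell(x^g)=1,\qquad p_g(x^g)=\frac Q{2\Delta},\qquad 0\le p_{g'}(x^g)\le\frac12\quad(g'\ne g).
\end{equation}
Define $L(\sigma)=\sum_{g\in G}\sigma(x^g)$. We first show that a multiplier cannot concentrate on one of these points.

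Let $\Sigma$ be the set of $\F$-linear functionals on $G$ that depend only on the restrictions of $g$ to some $q$ lines. It is closed under scalar multiplication, and
\[
|\Sigma|\le(Q^{2\Delta}\cdot Q^{\Delta+1})^q\le Q^{4q\Delta}\le Q^{R/2}.
\]
Let $U$ be a subspace of the dual of $G$ that is maximal subject to $U\cap\Sigma=\{0\}$. Any functional outside $U+\Sigma$ could be adjoined to $U$. So $U+\Sigma$ is the whole dual space, and $|U|\ge Q^{R/2}$. The annihilator $G_0\subseteq G$ of $U$ therefore satisfies $|G_0|\le Q^{-R/2}|G|$.

No nonzero element of $\Sigma$ vanishes on $G_0$. Thus $G_0$ and $G$ have the same image under restriction to any $q$ lines. It follows that these restrictions have the same distribution for a uniform element of a coset of $G_0$ as for a uniform element of $G$. A monomial of degree at most $q$ involves at most $q$ lines. Hence, for each $\sigma\in\R_q[x]$ that is nonnegative on $\K$,
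\begin{equation}\label{equ.spread}
\sigma(x^g)\le\sum_{g'\in g+G_0}\sigma(x^{g'})=\frac{|G_0|}{|G|}L(\sigma)\le Q^{-R/2}L(\sigma).
\end{equation}

Now apply $L$ to \eqref{equ.certificate}. By \eqref{equ.atoms}, a term with a factor $1-p_\ell$ contributes zero. In any other term we may regard $I$ as a subset of $G$. The product $\prod_{g'\in I}(1-p_{g'}(x^g))$ is at least $2^{-q}$ if $g\notin I$, and at least $-Q$ if $g\in I$. By \eqref{equ.spread} and $R/2\ge12q$, the term contributes at least
\[
2^{-q}L(\sigma_I)-(Q+1)\sum_{g\in I}\sigma_I(x^g)\ \ge\ \big(2^{-q}-q(Q+1)Q^{-R/2}\big)L(\sigma_I)\ \ge\ 0 .
\]
Therefore $|G|(\zeta-1)=L(\zeta-p_0)\ge0$, and $z^{(q)}\ge1$.

\emph{Step 3: $z$ is small.} Let $x$ be feasible. Then $\sum_\varphi x_{\ell,\varphi}^2\le1$ for each $\ell$, and so $\sum_a\pi_{y,a}(x)\le1$ for each $y$. Choose a polynomial $\varphi_\ell$ for each line and a value $A(y)$ for each point, all independently, with
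\[
\Pr[\varphi_\ell=\varphi]\ge x_{\ell,\varphi}^2,\qquad\Pr[A(y)=a]=\pi_{y,a}(x)+\frac1Q\Big(1-\sum_{a'}\pi_{y,a'}(x)\Big).
\]
Let $\alpha$ be the fraction of pairs $(y,\ell)$, $y\in\ell$, with $\varphi_\ell(y)=A(y)$. Then $\E\alpha\ge\E_y\sum_a\pi_{y,a}(x)^2=p_0(x)$.

For $g\in G$, the constraint $p_g\le1$ shows that the expected fraction of points where $A$ and $g$ agree is at most $(2\Delta+1)/Q$. By Hoeffding's inequality, this fraction exceeds $3\Delta/Q$ with probability at most $\exp(-2Q^{\Delta-2})\le e^{-2Q}$. Since $Q^Re^{-2Q}\le1/Q$, there is an outcome in which $\alpha\ge p_0(x)-1/Q$ and $A$ agrees with each $g\in G$ on at most a $3\Delta/Q$ fraction of the points.

If $\alpha>0$, Lemma~\ref{lem.ldt} gives either $Q<(2\Delta/\alpha)^{C_0}$ or $(\alpha/2)^{C_0}\le3\Delta/Q$. In every case $\alpha\le6\Delta Q^{-1/C_0}$. Hence
\[
z\le7\Delta\,Q^{-1/C_0}\le Q^{-1/(2C_0)}\le m^{-c_1/(q\log q)}
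\]
for a suitable $c_1>0$. Together with Step 2, this proves (b).
\end{proof}

Thus multipliers of degree about $\log m$ give a bounded gap for this class. Multipliers of degree $\log m/(\log\log m)^3$ do not even give a gap bounded by a power of $\log m$.

\section{Conclusion}\label{sec.conclusion}
Kuang and Zuluaga showed that the relations between Lagrangian and conic bounds extend from quadratic problems to general POPs. We have extended the quantitative part of the quadratic theory as well. Over $m$ convex forms of degree $d$, the CPSD and CP tensor relaxations have worst-case relative gaps of order $m^{1-2/d}\log m$ and $m^{1-1/d}$, for arbitrary objectives of degree $d$ and in any dimension. For quartic problems these orders are $\sqrt m\log m$ and $m^{3/4}$. The logarithmic bound of Nemirovski, Roos and Terlaky is the case $d=2$ of the first formula, and no fixed degree of multipliers restores it for quartics.

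Two questions remain. For polynomial multipliers of degree $q$, Theorem~\ref{thm.multipliers} determines the exponent of $m$ only up to a factor $O(\log q)$. Also, our upper bounds concern the exact tensor cones, which are not tractable in general. The lower bounds hold for every outer approximation of these cones, including the doubly nonnegative slices proposed in \cite{KZ}. It would be useful to know whether Poisson rounding can be carried out from a solution of such an approximation, and at what cost in the dimension.

\end{document}
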